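\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\fail}{\mbox{\sc Fail}}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}}
\newcommand{\nvalue}{\mbox{\sc NValue}}
\newcommand{\disjoint}{\mbox{\sc Disjoint}}
\newcommand{\uses}{\mbox{\sc Uses}}
\newcommand{\among}{\mbox{\sc Among}}
\newcommand{\roots}{\mbox{\sc Roots}}
\newcommand{\gcc}{\mbox{\sc Gcc}}
\newcommand{\egcc}{\mbox{\sc EGcc}}

\title{Counting Constraints Are Fixed-Parameter Tractable\\ in the Number of Values Exactly When They Decompose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counting constraint is a global constraint whose variables, apart from a constant number of them, fall into classes of interchangeable variables. Let $k$ be the number of values, summed over the classes. We prove that domain consistency on a counting constraint is fixed-parameter tractable in $k$ if and only if one can build, in fixed-parameter time, a decomposition into clauses on which unit propagation enforces domain consistency. Two further conditions are equivalent. One is that a decomposition with a strong backdoor of size bounded in $k$ can be built in polynomial time. The other is that bound consistency is fixed-parameter tractable when the values of each class may be given in any order. The proof removes negations from circuits. It also shows that a monotone function of an $n\times k$ Boolean matrix that is invariant under row permutations has a monotone circuit within a factor $g(k)n^{O(1)}$ of its smallest general circuit. Finally, we show that automata, and cycle cutsets in networks of bounded arity, cannot replace general decompositions in these results.
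\end{abstract}

\section{Introduction}

A global constraint can be propagated by a dedicated algorithm, or by decomposing it into simple constraints that the solver already handles. Decompositions are easy to add to a solver and work well with clause learning. It has therefore long been asked when they can prune as much as an algorithm \cite{bvh}. In general they cannot. Domain consistency on \alldiff\ is polynomial, but no decomposition into polynomially many clauses enforces it \cite{bknw}.

Bessiere, Hebrard, Hnich, Kiziltan, Quimper and Walsh \cite{source} showed that \nvalue, \disjoint, \uses, \among\ and \roots, which are NP-hard to propagate, are fixed-parameter tractable in the number of values. They noticed a pattern in their proofs. Each one used either an automaton, which decomposes, or a decomposition with a small strong backdoor. They also proved a general reduction from domain consistency to bound consistency, whose cost is exponential in the number of holes in the domains.

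In this paper, we prove that the pattern is a theorem about all \emph{counting constraints}. These are the constraints whose variables, apart from a constant number, fall into classes of interchangeable variables. The five constraints above are examples. The parameter $k$ is the number of values, summed over the classes. Our main result (Theorem~\ref{thm:main}) says that if \emph{any} algorithm enforces domain consistency on a counting constraint in fixed-parameter time, then so does unit propagation on a decomposition. The algorithm may use flows, lattice reduction or algebra, since we treat it as a black box. It is even enough for the algorithm to enforce bound consistency, provided that it accepts any order on the values of each class. If such an algorithm is polynomial, the decomposition has size $k^{O(k)}$ times a polynomial, however many holes the domains contain.

\section{Formal background}

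We consider a constraint $C$ with explicitly listed domains that can be checked in polynomial time. We write $|C|$ for the size of its description. A \emph{domain vector} $D$ gives each variable a subset of its initial domain. We represent it by bits $e_{i,v}$, where $e_{i,v}=1$ iff $v$ has been removed from the domain $D_i$ of the $i$th variable. We let $\fail(D)=1$ iff $C$ has no solution within $D$. This is a monotone function of the bits.

Enforcing \emph{domain consistency} removes every value that is in no solution within $D$. Enforcing \emph{bound consistency} repeatedly removes the least or greatest value of a domain if it is in no solution within the intervals spanned by the domains. When all domains are intervals, bound consistency fails iff $\fail(D)=1$. A problem is \emph{fixed-parameter tractable} in $k$ if it can be solved in time $f(k)|C|^{O(1)}$ for a computable function $f$.

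A \emph{decomposition} of $C$ is a set of clauses over the $e_{i,v}$ and auxiliary Boolean variables, whose models project onto exactly the solutions of $C$. We always include the clauses saying that each variable takes exactly one value. A decomposition is \emph{complete} if, for every $D$, unit propagation from the removals in $D$ finds a conflict when $\fail(D)=1$ and enforces domain consistency otherwise. A \emph{strong backdoor} \cite{backdoor} is a set of original or auxiliary variables with the following property. For every $D$ and every instantiation of the set, unit propagation finds a conflict unless some model agrees with both.

A circuit is \emph{monotone} if it has no negation gate. It is \emph{monotone in} some of its inputs if no negation gate can be reached from them. We use the following result.

\begin{lemma}[Bessiere, Katsirelos, Narodytska and Walsh \cite{bknw}]
\label{lem:bknw}
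A monotone circuit of size $s$ for \fail\ gives a complete decomposition of size $s|C|^{O(1)}$. A complete decomposition of size $s$ gives a monotone circuit of size $s^{O(1)}$ for \fail.
\end{lemma}

For the first part, each gate is written as Horn clauses. One copy of the circuit detects failure. For each variable and value, another copy tests that assignment and removes the value if the test fails.

A number $x\in\{0,\ldots,n\}$ is given \emph{in unary} by the bits $[x\geq t]$. Monotone circuits of polynomial size can add unary numbers, and so can count bits. Logarithms are to base 2. Since $(\ln n)^j\leq j!\,n$, we have
\begin{equation}
\label{eq:log}
(\log n)^{O(m)}\leq m^{O(m)}\,n .
\end{equation}
All our constructions take time polynomial in the size bounds that we state for them.

\section{Counting constraints}

A \emph{counting constraint} has variables $X_1,\ldots,X_n$, with a given partition into \emph{classes}, and a constant number of \emph{side variables}. The variables of a class have the same initial domain, and swapping the values of two of them preserves solutions. The name is used in \cite{cjtz} for a single class. We give each class its own copy of its values. We let $V$ be the union of these disjoint copies and put $k=|V|$. The values of side variables are not counted. We assume $n,k\geq 2$.

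For instance, \nvalue\ has one class and a side variable, whilst \disjoint\ and \uses\ have two classes. In $\among([X_1,\ldots,X_n],S,N)$, the $X_i$ form one class, each 0/1 variable of the set $S$ forms another, and $N$ is a side variable. In $\roots([X_1,\ldots,X_n],S,T)$, we merge $X_i$ with the 0/1 variable for $i\in S$. These pairs form one class, and each 0/1 variable of $T$ forms another. In all these cases $k$ is linear in the number of distinct values.

The \emph{count vector} $y\in\mathbb{Z}^V$ of an assignment records how many of the $X_i$ take each value. Once the domains of the side variables are given, the count vector decides whether an assignment extends to a solution. We write $P(D)$ for the set of count vectors of all assignments within $D$, whether or not they are solutions. For $U\subseteq V$, let
\[
y(U)=\sum_{v\in U}y_v \qquad\mbox{and}\qquad h(U)=|\{i \mid D_i\subseteq U\}| .
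\]
Suppose that no $D_i$ is empty. Hall's theorem, applied to the variables and to $y_v$ copies of each value $v$, gives
\begin{equation}
\label{eq:hall}
P(D)=\{y\in\mathbb{Z}^V \mid y(V)=n \mbox{ and } y(U)\geq h(U) \mbox{ for all } U\subseteq V\}.
\end{equation}
We have $h(\emptyset)=0$ and $h(V)=n$. The function $h$ is supermodular: $h(U\cap W)+h(U\cup W)\geq h(U)+h(W)$, as this holds for the contribution of each variable.

\section{An example}

Take one class with three groups of $t$ variables, whose domains are $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. Every order on the values leaves $t$ holes. However, if each group has a variable taking its second value, we can switch these three variables to their first values without changing the counts. Every count vector is therefore reached with one whole group fixed to its first value. The other two domains are intervals in a suitable order, so three calls to a bound consistency propagator decide failure. Gutin {\it et al.} cancel cycles in this way for \egcc\ \cite{gutin}.

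This does not help when there are no cycles. Suppose that $t$ variables have domain $\{j,k\}$ for each $j<k$. Reaching intervals by fixing all but two groups takes $(t+1)^{k-3}$ cases. We shall do better by using domains that are not subsets of the given ones. For example, two variables can move one unit from value 1 to value 2 by way of value $k$. A variable with domain $\{1,2\}$ imitates this move, as long as the inequalities in (\ref{eq:hall}) leave enough room.

\section{Bound consistency}

A \emph{path vector} is a domain vector for the $X_i$, together with an order on the values of each class, in which every domain is one value or two consecutive values. Its domains are intervals. We show that the count vectors of any $D$ are those of a small number of path vectors.

\subsection{Intervals and boxes}

Let $L=\lfloor\log n\rfloor$. A \emph{dyadic interval} is a set of integers $I(\ell,q)=[q2^\ell,(q+1)2^\ell-1]$ with $0\leq\ell\leq L$ and $0\leq q2^\ell\leq n$. It has \emph{level} $\ell$ and \emph{width} $2^\ell-1$. Fix an integer $\lambda\geq2$, and put $M=2\lambda+2$. We say that $I(\ell,q)$ is
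\begin{itemize}
\item \emph{clear of} a number $x$ if $q2^\ell-x\geq\lambda(2^\ell-1)$;
\item \emph{near} $x$ if $0\leq q-\lfloor x/2^\ell\rfloor<M$.
\end{itemize}
At most $M(L+1)$ dyadic intervals are near $x$. The next lemma is a discrete form of the Whitney decomposition \cite{whitney}.

\begin{lemma}
\label{lem:whitney}
For integers $0\leq x\leq t\leq n$, some dyadic interval containing $t$ is both clear of $x$ and near $x$.
\end{lemma}
\myproof
The interval $\{t\}$ is clear of $x$. Let $I(\ell,q)$ be the clear interval of greatest level that contains $t$. Then $q\geq\lfloor x/2^\ell\rfloor$. If $\ell=L$ then $q\leq1$ and we are done. Otherwise the interval of level $\ell+1$ containing $t$ is not clear, so it starts below $x+2\lambda2^\ell$. Hence $q2^\ell<x+(2\lambda+1)2^\ell$, which gives $q<\lfloor x/2^\ell\rfloor+M$.
\myqed

A \emph{box} is a product $B=\prod_j[a_j,b_j]$ of dyadic intervals. We write $w_j=b_j-a_j$ for their widths. A box is clear of (or near) a vector if this holds in every coordinate.

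Let $\pi=(v_1,\ldots,v_k)$ be an ordering of $V$. We write $\pi(v)$ for the position of $v$, and $A_j=\{v_1,\ldots,v_j\}$ for the $j$th prefix. For a function $g$ on subsets of $V$, such as $y$ or $h$, let
\[
g^\pi=(g(A_1),\ldots,g(A_{k-1})) \qquad\mbox{and}\qquad g[\pi]=\sum_{j=1}^{k-1}g(A_j).
\]
A box $B$ with $k-1$ coordinates defines the set
\[
B_\pi=\{y\in\mathbb{Z}^V \mid y(V)=n \mbox{ and } y^\pi\in B\}.
\]
The map $y\mapsto y^\pi$ is a bijection from $B_\pi$ to $B$.

Put $a_0=b_0=0$ and $a_k=b_k=n$. Consider the list made of $a_j-b_{j-1}$ copies of $\{v_j\}$ for each $j\leq k$, and $w_j$ copies of $\{v_j,v_{j+1}\}$ for each $j<k$. We call $(\pi,B)$ \emph{proper} if no multiplicity is negative, every set in the list lies within the values of one class, and every class gets as many sets as it has variables. This can be tested in polynomial time. Handing out the sets to the variables then gives a path vector $D(\pi,B)$.

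\begin{lemma}
\label{lem:proper}
If $(\pi,B)$ is proper then $P(D(\pi,B))=B_\pi$. If $B_\pi\subseteq P(D)$ for some $D$ then $(\pi,B)$ is proper.
\end{lemma}
\myproof
Exactly $a_j$ sets in the list are contained in $A_j$. The only others that meet $A_j$ are the $w_j$ copies of $\{v_j,v_{j+1}\}$. When we pick one value from each set, the numbers $y(A_j)$ therefore range independently over the intervals $[a_j,b_j]$. This proves the first claim.

Now suppose $B_\pi\subseteq P(D)$. The least value of $y_{v_j}$ on $B_\pi$ is $a_j-b_{j-1}$, so this number is not negative. If $w_j>0$, two members of $B_\pi$ differ by moving one unit between $v_j$ and $v_{j+1}$. The total count of a class is constant on $P(D)$, so these values belong to the same class. Finally, picking one value from each set gives a member of $B_\pi$, and hence of $P(D)$. Each class thus gets the right number of sets.
\myqed

\subsection{Improving an ordering}

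A box that is clear of $h^\pi$ satisfies $k-1$ of the inequalities in (\ref{eq:hall}) with room to spare. We show that, if it violates any other inequality, then there is a better ordering. It will be important that one ordering is better for the whole box.

\begin{lemma}
\label{lem:order}
Let $\lambda=k^2$, let no $D_i$ be empty, and let $B$ be clear of $h^\pi$. Then either $B_\pi\subseteq P(D)$, or there is an ordering $\rho$ such that
\[
y[\rho]-h[\rho]<y[\pi]-h[\pi] \qquad\mbox{for all } y\in B_\pi .
\]
\end{lemma}
\myproof
Suppose $c\in B_\pi\setminus P(D)$. The slack $\delta(W)=c(W)-h(W)$ is submodular. Let $U$ minimize it. By (\ref{eq:hall}), $\delta(U)<0$, so $U$ is neither $\emptyset$ nor $V$. For any set $A$ we have $\delta(U\cap A)+\delta(U\cup A)\leq\delta(U)+\delta(A)$, and both terms on the left are at least $\delta(U)$. Hence
\begin{equation}
\label{eq:uncross}
\delta(U\cap A)\leq\delta(A) \qquad\mbox{and}\qquad \delta(U\cup A)\leq\delta(A).
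\end{equation}
Let $\rho$ list $U$ and then $V\setminus U$, each in the order $\pi$. Let $J$ be the set of $j<k$ such that $U$ contains exactly one of $v_j$ and $v_{j+1}$. It is not empty. Choose $i\in J$ with $w_i$ greatest.

We first compare the orderings at $c$. One term of $\delta[\rho]$ is $\delta(U)$. Each of the other $k-2$ prefixes of $\rho$ ends in a value $u$ whose successor $u'$ in $\rho$ is on the same side of $U$. For any $j$ with $\pi(u)\leq j<\pi(u')$, this prefix equals $U\cap A_j$ if $u\in U$, and $U\cup A_j$ otherwise. We charge it to $j=\pi(u)$ if $\pi(u)<i$, and to $j=\pi(u')-1$ otherwise. In the first case $j<i$, and $j$ determines $u$. In the second case $j>i$, because $(u,u')\neq(v_i,v_{i+1})$, and $j$ determines $u'$. The $k-2$ prefixes are thus charged one to one to the indices in $\{1,\ldots,k-1\}\setminus\{i\}$. Since $B$ is clear of $h^\pi$, we have $\delta(A_i)\geq k^2w_i$. With (\ref{eq:uncross}), this gives
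\begin{equation}
\label{eq:gain}
\delta[\rho]\leq\delta[\pi]-\delta(A_i)+\delta(U)<\delta[\pi]-k^2w_i .
\end{equation}

We now move from $c$ to any $y\in B_\pi$. As $y[\pi]=\sum_v(k-\pi(v))y_v$ and $y_{v_j}=y(A_j)-y(A_{j-1})$, summation by parts gives
\[
y[\rho]-y[\pi]=(k-\rho(v_k))\,n+\sum_{j=1}^{k-1}\bigl(\rho(v_{j+1})-\rho(v_j)-1\bigr)\,y(A_j).
\]
If $j\notin J$, then $v_{j+1}$ follows $v_j$ directly in $\rho$, and the coefficient of $y(A_j)$ is zero. If $j\in J$, the coefficient has absolute value at most $k$, and $|y(A_j)-c(A_j)|\leq w_i$. Hence $y[\rho]-y[\pi]\leq c[\rho]-c[\pi]+k^2w_i$. By (\ref{eq:gain}), this is less than $h[\rho]-h[\pi]$.
\myqed

\begin{theorem}
\label{thm:cover}
Given a domain vector $D$ with no empty domain, we can compute in time $k^{O(k)}n^{O(1)}$ a list of $(k\log n)^{O(k)}$ path vectors $D'$ such that $P(D)$ is the union of the sets $P(D')$.
\end{theorem}
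\myproof
Let $\lambda=k^2$. We enumerate the pairs $(\pi,B)$ with $B$ near $h^\pi$. There are at most $k!\,(M(L+1))^{k-1}$ of them. We keep those with $B_\pi\subseteq P(D)$. To test this, we minimize each of the $2^k$ functions $y(U)$ over the box, which is easy as $y(U)$ is affine in $y^\pi$. Lemma~\ref{lem:proper} turns each pair that we keep into a path vector.

Take any $y\in P(D)$, and choose $\pi$ to minimize $y[\pi]-h[\pi]$. Since $y^\pi\geq h^\pi$, Lemma~\ref{lem:whitney} gives a box $B$ containing $y^\pi$ that is clear of and near $h^\pi$. The choice of $\pi$ rules out the second case of Lemma~\ref{lem:order}. Hence $y\in B_\pi\subseteq P(D)$, and this pair was kept. The running time follows from (\ref{eq:log}).
\myqed

Thus failure on arbitrary domains is decided by $(k\log n)^{O(k)}$ tests on intervals. The factor $k^{O(k)}$ cannot be avoided in such a cover. Give one variable each of the $\binom{k}{2}$ pairs of values as its domain. All $k!$ permutations of $(0,\ldots,k-1)$ are extreme points of $P(D)$. For a path vector $D'$, the set $P(D')$ has at most $2^{k-1}$ extreme points. We therefore need at least $k!/2^{k-1}$ path vectors.

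\section{Removing negation}

Theorem~\ref{thm:cover} gives an algorithm but not yet a decomposition. Its boxes depend on the current domains, whereas a decomposition is fixed before search. Posting constraints for every box would take space $n^{\Theta(k)}$. In addition, the test applied to a box is an arbitrary circuit, which unit propagation may be unable to evaluate until its inputs are fixed.

We deal with both difficulties by describing a box only through the levels of its intervals, their indices modulo $M$, and the sum of their indices. There are few such descriptions. A monotone circuit can nevertheless recover any nearby box from its description. Here we use Berkowitz's idea for slice functions \cite{berkowitz}: when a sum is known, a lower bound on the other terms is an upper bound on the remaining one.

A box is given to a circuit by one bit for each coordinate $j$ and dyadic interval $I$, which says whether the $j$th interval is $I$.

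\begin{lemma}
\label{lem:negation}
Let $F(B,\xi)$ be a circuit of size $s$ whose inputs are a box $B$ with $m$ coordinates and some bits $\xi$, and which is monotone in $\xi$. There is a monotone circuit $\Phi(x,\xi)$ of size $(\lambda\log n)^{O(m)}n^{O(1)}s$, with $x\in\{0,\ldots,n\}^m$ given in unary, such that:
\begin{enumerate}
\item[(a)] if $\Phi(x,\xi)=1$, then $F(B,\xi)=1$ for some box $B$ containing $x$;
\item[(b)] if $F(B,\xi)=1$ for every box $B$ clear of $x$, then $\Phi(x,\xi)=1$.
\end{enumerate}
\end{lemma}
\myproof
The \emph{signature} of a sequence $I(\ell_1,q_1),\ldots,I(\ell_j,q_j)$ of $j\leq m$ dyadic intervals consists of the levels $\ell_i$, the residues $r_i=q_i\bmod M$, and the sum $T=\sum_iq_i$. There are at most $(m+1)(M(L+1))^m(mn+1)$ signatures. If we append an interval $I$ to a sequence with signature $\sigma$, the new signature depends only on $\sigma$ and $I$. We call it $\sigma+I$. We build a monotone gate $G_\sigma$ for each signature.

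First let $\sigma$ have length $m$. Let $Q_j(x)$ be the least integer that is at least $\lfloor x_j/2^{\ell_j}\rfloor$ and is congruent to $r_j$ modulo $M$. It is less than $n+M$ and is nondecreasing in $x_j$. Each of its unary bits is therefore a constant or a unary bit of $x_j$. It follows that
\[
E_{j,q}=[Q_j(x)\geq q]\wedge\Bigl[\sum_{i\neq j}Q_i(x)\geq T-q\Bigr]
\]
has a monotone circuit of size polynomial in $n$, $m$ and $M$. Take a copy of $F$ and push its negations to the inputs. This at most doubles its size, and negates no bit of $\xi$. Replace the input ``the $j$th interval is $I(\ell,q)$'' by $E_{j,q}$ if $\ell=\ell_j$, and by 0 otherwise. Replace its negation by the disjunction of the replacements for all the other intervals in coordinate $j$. The output is $G_\sigma$.

Suppose that $\sigma$ is the signature of a box $B=\prod_jI(\ell_j,q_j)$ near $x$. Then $Q_j(x)=q_j$ for all $j$, so the $Q_j(x)$ sum to $T$. Thus $E_{j,q}=1$ iff $q=q_j$, and every replacement has the value that describes $B$. We have shown:
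\begin{equation}
\label{eq:near}
G_\sigma(x,\xi)=F(B,\xi) \quad\mbox{whenever $\sigma$ is the signature of a box $B$ near $x$.}
\end{equation}
We shall not need the value of $G_\sigma$ on other inputs.

For $\sigma$ of length $j-1<m$, define
\[
G_\sigma=\bigwedge_{t=0}^{n}\Bigl([x_j>t]\vee\bigvee_{I\ni t}G_{\sigma+I}\Bigr),
\]
where $I$ ranges over dyadic intervals. Let $\Phi$ be the gate of the empty signature. The size is as claimed.

For (a), suppose $G_\sigma=1$ where $\sigma$ has length $j-1$. The conjunct for $t=x_j$ gives an interval $I$ containing $x_j$ with $G_{\sigma+I}=1$. Starting from $\Phi$, we obtain in $m$ steps a box containing $x$ whose gate is 1. A box containing $x$ is near $x$, so (\ref{eq:near}) applies.

For (b), call a sequence of intervals good if its $j$th member is clear of and near $x_j$ for each $j$. We show by downward induction on length that the gate of every good sequence is 1. For length $m$ this follows from (\ref{eq:near}). Consider a good sequence of length $j-1$. If $t<x_j$, the conjunct for $t$ is true. If $t\geq x_j$, Lemma~\ref{lem:whitney} gives an interval containing $t$ that extends the sequence to a good one, and again the conjunct is true. The empty sequence is good, so $\Phi=1$.
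\myqed

\section{Decompositions}

One difficulty remains. The proof of Theorem~\ref{thm:cover} picks the best ordering for each count vector, and this choice is not monotone. We replace it by induction on the slack $y[\pi]-h[\pi]$. Once every slack below some level has been refuted for all orderings, Lemma~\ref{lem:order} refutes that level too.

\begin{theorem}
\label{thm:decomp}
Let $C$ be a counting constraint, where we now allow any number of side variables. Suppose that a circuit of size $s$, monotone in the bits of the side variables, computes \fail\ whenever the domains of the $X_i$ form a path vector. Then $C$ has a complete decomposition of size $k^{O(k)}|C|^{O(1)}s$.
\end{theorem}
\myproof
By Lemma~\ref{lem:bknw}, it suffices to build a monotone circuit for \fail. The condition $D_i\subseteq U$ is a conjunction of bits $e_{i,v}$. A monotone circuit of size $2^k|C|^{O(1)}$ thus computes all the $h(U)$ in unary.

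For each ordering $\pi$, each $z\in\{0,\ldots,kn\}$ and each round $p\in\{0,\ldots,2kn+1\}$, we build a gate $Z^p_{\pi,z}$. It will assert that no solution has $y[\pi]=z$. We set $Z^0_{\pi,z}=0$. Let $F_{\pi,z}$ be a circuit that reads a box $B$, the gates of round $p$ and the bits of the side variables. It accepts if either of the following holds:
\begin{enumerate}
\item[(i)] $(\pi,B)$ is proper, and $C$ fails on $D(\pi,B)$ with the current domains of the side variables;
\item[(ii)] for some ordering $\rho$, we have $Z^p_{\rho,z'}=1$ for all $z'\in\{0,\ldots,kn\}$ such that
\[
z'\leq z+\max_{y\in B_\pi}\,(y[\rho]-y[\pi]).
\]
\end{enumerate}
The maximum is that of an affine function over a box, and is computed from $B$ alone in polynomial time. Hence $F_{\pi,z}$ has size $s+k!\,|C|^{O(1)}$ and is monotone in all its inputs other than $B$. We apply Lemma~\ref{lem:negation} to it with $m=k-1$ and $\lambda=k^2$. We let $Z^{p+1}_{\pi,z}$ be the resulting circuit on the input $x=h^\pi$. Fix any ordering $\pi_0$. The output is
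\[
[\mbox{some $D_i$ is empty}]\ \vee\ \bigwedge_{z=0}^{kn}Z^{2kn+1}_{\pi_0,z}.
\]
The whole circuit is monotone. It uses Lemma~\ref{lem:negation} $O(k!\,k^2n^2)$ times, so by (\ref{eq:log}) its size is $k^{O(k)}|C|^{O(1)}s$.

\emph{Suppose that $D$ contains a solution.} We show that the output is 0. By monotonicity, we may shrink every domain to its value in this solution. If $y$ is the count vector of the solution, we then have $h(U)=y(U)$ for all $U$. We claim that $Z^p_{\pi,y[\pi]}=0$ for all $p$ and $\pi$. This is true for $p=0$. Assume it for $p$, and suppose $Z^{p+1}_{\pi,y[\pi]}=1$. By Lemma~\ref{lem:negation}(a), $F_{\pi,y[\pi]}$ accepts a box $B$ with $y\in B_\pi$. Test (i) cannot hold, because by Lemma~\ref{lem:proper} the path vector $D(\pi,B)$ would admit an assignment with count vector $y$, and this is a solution. If test (ii) holds, then $z'=y[\rho]$ is in the stated range. Thus $Z^p_{\rho,y[\rho]}=1$, contrary to the induction hypothesis. This proves the claim, and the output is 0.

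\emph{Suppose that $D$ contains no solution.} We show that the output is 1, and may assume that no $D_i$ is empty. We claim that
\[
Z^p_{\pi,z}=1 \qquad\mbox{whenever}\qquad z-h[\pi]<p-kn .
\]
For $p=0$ there is nothing to prove, as $h[\pi]\leq kn$. Assume the claim for $p$, and let $z-h[\pi]\leq p-kn$. By Lemma~\ref{lem:negation}(b), it is enough to show that $F_{\pi,z}$ accepts every box $B$ that is clear of $h^\pi$. We apply Lemma~\ref{lem:order} to $B$. If $B_\pi\subseteq P(D)$, then no solution has its count vector in $B_\pi$, and test (i) holds by Lemma~\ref{lem:proper}. Otherwise there is an ordering $\rho$ with $y[\rho]-y[\pi]<h[\rho]-h[\pi]$ throughout $B_\pi$. Every $z'$ in test (ii) for this $\rho$ satisfies
\[
z'-h[\rho]<z-h[\pi]\leq p-kn,
\]
so test (ii) holds by induction. This proves the claim. For $p=2kn+1$ it covers every $z$, and the output is 1.
\myqed

\section{Backdoors}

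We can now prove the main result.

\begin{theorem}
\label{thm:main}
For any counting constraint (with a constant number of side variables), the following are equivalent:
\begin{enumerate}
\item Enforcing domain consistency is fixed-parameter tractable in $k$.
\item Enforcing bound consistency is fixed-parameter tractable in $k$, when the input may specify any order on the values of each class.
\item A complete decomposition can be built in time $f(k)|C|^{O(1)}$ for some computable $f$.
\item A decomposition, together with a strong backdoor whose size is bounded by a computable function of $k$, can be built in polynomial time.
\end{enumerate}
If bound consistency in the sense of 2 is polynomial, then 1 and 3 hold with time $k^{O(k)}|C|^{O(1)}$.
\end{theorem}
\myproof
$(1\Rightarrow2)$ Each test made by bound consistency asks whether there is a solution within certain intervals. Domain consistency answers it, and polynomially many tests suffice.

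$(2\Rightarrow3)$ Fix a tuple of values for the side variables. Bound consistency then decides failure on path vectors. We convert this algorithm into a circuit, with polynomial overhead. Now take the conjunction, over the polynomially many tuples, of the statement ``some value of the tuple has been removed, or the circuit for the tuple reports failure''. This is monotone in the bits of the side variables, so Theorem~\ref{thm:decomp} applies. If the algorithm is polynomial, the decomposition is built in time $k^{O(k)}|C|^{O(1)}$. Unit propagation takes linear time, which gives the last sentence of the theorem.

$(3\Rightarrow4)$ We use a standard argument \cite{ccdf}. Suppose the construction takes $f(k)|C|^c$ steps, and run it for $|C|^{c+1}$ steps. If it finishes, we have a complete decomposition, for which the empty set is a strong backdoor. Otherwise $|C|<f(k)$. We then write the circuit that checks $C$ as clauses, and take all the original variables as the backdoor.

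$(4\Rightarrow1)$ We decide failure by running unit propagation for every instantiation of the backdoor. Apart from the side variables, each backdoor variable has at most $k$ values, so this takes fixed-parameter time. We repeat the test for every variable and value.
\myqed

Suppose that there is one class, and that renaming the values gives another instance of the same constraint. Then all orders are alike, and condition 2 is ordinary bound consistency. For such a constraint, a polynomial bound consistency propagator implies that domain consistency is fixed-parameter tractable in the number of values. It also gives a complete decomposition of polynomial size when $k=O(\log n/\log\log n)$.

The four conditions do not hold for every counting constraint, unless $FPT=W[1]$. Take $m$ classes of 0/1 variables, and require the numbers of ones in the classes to name the vertices of an $m$-clique in a given graph. Here $k=2m$, and finding a solution is $W[1]$-hard.

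\section{Other examples}

\subsection{Cardinality constraints}

The constraint $\egcc([X_1,\ldots,X_n],[O_1,\ldots,O_k])$ requires $y_v=O_v$ for each value $v$. Its $k$ side variables have arbitrary domains in $\{0,\ldots,n\}$. Gutin {\it et al.} decide its consistency in time $2^{k^2}(k+1)^{k2^k+k}n^{O(1)}$ \cite{gutin}. Unit propagation achieves an exponentially smaller dependence on $k$.

\begin{theorem}
\label{thm:egcc}
\egcc\ with $k$ values has a complete decomposition of size $k^{O(k)}n^{O(1)}$.
\end{theorem}
\myproof
On a path vector with order $v_1,\ldots,v_k$, the numbers $y(A_j)$ range independently over intervals $[a_j,b_j]$ that are easy to compute. For $0\leq t\leq n$, let $R_{0,t}=[t\neq0]$ and
\[
R_{j,t}=[t\notin[a_j,b_j]]\vee\bigwedge_{t'=0}^{t}\bigl(R_{j-1,t'}\vee[t-t'\notin dom(O_{v_j})]\bigr).
\]
By induction, $R_{j,t}=0$ iff the first $j$ values can be given counts that are allowed by their $O$ variables and by the first $j$ intervals, and that sum to $t$. Hence $R_{k,n}$ is \fail. The last bracket is the disjunction over $v$ of $[v_j=v]\wedge[t-t'\notin dom(O_v)]$. The circuit is therefore monotone in the bits of the $O_v$, and Theorem~\ref{thm:decomp} applies.
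\myqed

By carrying a running total in the same recurrence, we can add a condition $\sum_vg_v(y_v)=N$ on a further variable $N$. The $g_v$ may be any polynomially bounded integer functions given by tables. For instance, $N$ can be the number of distinct values, or the number of pairs of equal variables.

\subsection{Weaker propagators}

Lemma~\ref{lem:negation} is not limited to domain consistency. It shows that negation is of little help for any monotone function with enough symmetry.

\begin{theorem}
\label{thm:monotone}
Let $f$ be a monotone Boolean function that has a circuit of size $s$.
\begin{enumerate}
\item[(a)] If the $n$ inputs of $f$ fall into $m$ blocks, and $f$ is invariant under permutations within each block, then $f$ has a monotone circuit of size $m^{O(m)}n^{O(1)}s$.
\item[(b)] If the input of $f$ is an $n\times k$ matrix, and $f$ is invariant under permutations of the rows, then $f$ has a monotone circuit of size $g(k)n^{O(1)}s$, for a fixed computable function $g$.
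\end{enumerate}
\end{theorem}
\myproof
(a) Let $x_j$ be the number of ones in block $j$. Given a box with lower corner $a$, let $F$ evaluate $f$ on an input with $a_j$ ones in block $j$, or all ones if the block is smaller than that. A box containing $x$ has $a\leq x$, and a box clear of $x$ has $a\geq x$. Lemma~\ref{lem:negation} with $\lambda=2$ therefore gives a circuit for $f$, and (\ref{eq:log}) bounds its size.

(b) We view rows as subsets of $\{1,\ldots,k\}$. Let $\mathcal{U}_1,\ldots,\mathcal{U}_m$ be the families of such subsets that are closed under supersets. The \emph{profile} $x$ of a matrix gives the number $x_j$ of its rows in each $\mathcal{U}_j$. A monotone circuit computes it in unary. If two profiles satisfy $x\leq y$, then each row of the first matrix can be matched to its own row of the second that contains it. Indeed, Hall's condition for a set of rows follows from $x_j\leq y_j$, where $\mathcal{U}_j$ is the family that these rows generate. Thus $f$ is a nondecreasing function of the profile.

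Finding a matrix whose profile lies between given bounds is an integer program with $2^k$ unknowns. We fix a deterministic fixed-parameter algorithm for it \cite{lenstra}. Let $F$ accept a box $B$ with lower corner $a$ in two cases. The first is that $B$ contains no profile. The second is that, for some $d\in\{0,1,2,4,\ldots,2^L\}^m$, the algorithm returns a matrix with profile between $a-d$ and $a$, and $f$ is 1 on this matrix. We apply Lemma~\ref{lem:negation} with $\lambda=4^k+2$. By (\ref{eq:log}), the size of $\Phi$ is as claimed.

If $\Phi$ accepts a profile $x$, then $F$ accepts a box containing $x$. It does so by the second case. Hence $f$ is 1 on a profile that is at most $a\leq x$, and so $f(x)=1$.

Conversely, suppose $f(x)=1$. We must show that $F$ accepts every box $B$ clear of $x$, and may assume that $B$ contains a profile $y$. Then $x\leq y$, and we match the rows as above. There are at most $4^k$ types of matched pairs $R\subseteq R'$. If a type occurs $c$ times, we change $\lfloor c/2\rfloor$ of its rows $R'$ in the second matrix to $R$. The new profile $z$ satisfies $z\leq y$ and
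\[
\frac{y_j-x_j-4^k}{2}\leq y_j-z_j\leq\frac{y_j-x_j}{2}.
\]
If $w_j=0$ then $z_j\leq y_j=a_j$. If $w_j\geq1$ then $y_j-z_j\geq(\lambda w_j-4^k)/2\geq w_j$, and again $z_j\leq a_j$. Let $d_j$ be the greatest permitted number that is at most $a_j-x_j$. Then $d_j\geq(a_j-x_j)/2$, so $z_j\geq(x_j+a_j)/2\geq a_j-d_j$. For this $d$, the algorithm therefore returns some matrix. Its profile is at least $a-d\geq x$, so $f$ is 1 on it, and $F$ accepts.
\myqed

Consider any monotone propagator for one class, with no side variables, that commutes with permutations of the variables. It might enforce an approximate consistency, or prune by a linear relaxation. Let row $i$ be the set of values removed from $X_i$. When row $i$ is fixed to $R$, whether the propagator prunes $v$ from $X_i$ is a monotone function $f_R$ of the other rows, invariant under permuting them. In general, it prunes $v$ iff $f_R=1$ for some subset $R$ of row $i$. By Theorem~\ref{thm:monotone}(b), if the propagator runs in fixed-parameter time, then unit propagation on a set of clauses of fixed-parameter size derives all its prunings.

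\section{Limits}

Theorem~\ref{thm:main} fails without interchangeable variables. Tardos gave a monotone function $f$ that is computable in polynomial time but needs monotone circuits of size $2^{n^{\Omega(1)}}$ \cite{tardos}. The constraint $f(X_1,\ldots,X_n)=0$ uses only the values 0 and 1, and is polynomial to propagate. By Lemma~\ref{lem:bknw}, its complete decompositions have size $2^{n^{\Omega(1)}}$.

The overhead in Theorem~\ref{thm:decomp} must be exponential in a power of $k$. Bipartite perfect matching needs monotone circuits of size $2^{k^{1/3-o(1)}}$ \cite{matching}. By Lemma~\ref{lem:bknw}, the same bound holds for complete decompositions of \alldiff\ on $k$ variables and $k$ values.

Finally, the decompositions in \cite{source} mostly come from automata or have a small cycle cutset. We cannot insist on these forms. Consider the \gcc\ constraint that each of $k$ values is used exactly $n/k$ times. Domain consistency on it is polynomial \cite{regin}. By a \emph{cycle cutset} of a network, we mean a set of variables whose deletion makes the incidence graph of variables and constraints a forest.

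\begin{theorem}
\label{thm:cutset}
Fix $k\geq2$, and let $n$ be a multiple of $k$. Suppose that the solutions of a constraint network project onto exactly those of this \gcc\ constraint. If the network has arity at most $r$, domains of size at most $d$, and a cycle cutset with $p$ instantiations, then $p\,d^r=\Omega(n^{(k-1)/2})$.
\end{theorem}
\myproof
Instantiate the cutset. The remaining forest has a node whose deletion leaves at most $n/2$ of the $X_i$ in each component. Instantiate this node if it is a variable, and its scope if it is a constraint. The network now falls into independent parts with at most $n/2$ of the $X_i$ each, where an instantiated $X_i$ is a part by itself. Some union of parts contains $\alpha n$ of the $X_i$, with $1/3\leq\alpha\leq2/3$. The solutions are thus covered by at most $p\,d^r$ Cartesian products, each combining assignments to these $\alpha n$ variables with assignments to the rest.

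The total counts are fixed. Within one product, the $\alpha n$ variables therefore always have the same count vector $c$. The fraction of all solutions with this property is
\[
\prod_v\binom{n/k}{c_v}\Big/\binom{n}{\alpha n}.
\]
Multiply above and below by $\alpha^{\alpha n}(1-\alpha)^{n-\alpha n}$. The numerator becomes a product of $k$ binomial probabilities, each $O(n^{-1/2})$. The denominator becomes the probability that a binomial variable equals its mean, which is $\Omega(n^{-1/2})$. Each product thus covers a fraction $O(n^{-(k-1)/2})$ of the solutions.
\myqed

An automaton with $d\geq k$ states, even a nondeterministic one, gives such a network with $p=1$ and $r=3$. Hence neither automata nor cycle cutsets in networks of bounded arity give fixed-parameter bounds for this constraint, although clauses do by Theorem~\ref{thm:main}.

\section{Other related work}

Decompositions have mostly been designed one constraint at a time. For example, counting the variables that fall in each interval gives decompositions that enforce bound consistency on \alldiff\ and \gcc\ \cite{bknqw}. Bessiere {\it et al.} \cite{bknw} characterized polynomial decompositions by monotone circuits, and used this to prove lower bounds. We use their characterization for upper bounds.

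On the parameterized side, Samer and Szeider \cite{samer} studied \egcc\ with respect to the tree-width of the value graph. Gaspers and Szeider \cite{gaspers} studied kernels with respect to the number of holes. Cohen {\it et al.} \cite{cjtz} used the fact that a counting constraint over a bounded domain has polynomially many count vectors. The degree of that polynomial grows with $k$, so enumerating count vectors does not give fixed-parameter tractability. The quantity $y[\pi]-h[\pi]$ is the objective of the minimum linear ordering problem for submodular functions, which Iwata, Tetali and Tripathi \cite{itt} studied from the viewpoint of approximation.

In circuit complexity, the closest earlier result is that of Berkowitz \cite{berkowitz}; see \cite{wegener} for an account and for extensions. It removes negations from functions that are nontrivial on just one Hamming level. Applying it to every vector of block weights gives Theorem~\ref{thm:monotone}(a) with the factor $n^{O(m)}$ in place of $m^{O(m)}n^{O(1)}$. That is no better than writing out the function as a table. Jukna and Lingas \cite{jukna} remove negations from circuits of bounded negation width, which is a restriction on the circuit rather than on the function.

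\section{Conclusions}

We have shown that, for counting constraints parameterized by the number of values, dedicated propagators and decompositions have the same fixed-parameter power. Domain consistency is also no harder, in this sense, than bound consistency under arbitrary orders on the values. This explains why the tractability results of Bessiere {\it et al.} for such constraints could all be obtained by decomposition, and shows that the same will be true of any future one. We also showed that automata and cycle cutsets do not always suffice.

Our general decompositions carry large polynomial factors, and we do not propose posting them as they stand. Theorem~\ref{thm:cover} is simpler, and could be used directly to strengthen an existing bound consistency propagator. It remains open whether the overhead in Theorem~\ref{thm:decomp} can be reduced from $k^{O(k)}$ to $2^{O(k)}$. The example after Theorem~\ref{thm:cover} shows that covering by path vectors alone will not achieve this.

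\end{document}
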